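# Fast estimation for convolutions of rough densities: the exponent β log(1/β) and its optimality under a lattice hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the $m$-fold convolution of a univariate density $f$ of Sobolev smoothness $\beta$, under the mean integrated squared error. For small $\beta$, Chesneau, Comte and Navarro obtained the rate $n^{-2m^2\beta/(2m\beta+1)}$. With unlimited computation, the rate $1/n$ is attainable for every $\beta>0$. We ask what is attainable in time $O(n^A)$, for fixed $A\ge1$. For densities on $[0,1]$, we construct an adaptive estimator whose rate exponent is at least $(2-o(1))\,mA\beta\log_2(1/\beta)$ as $\beta\to0$. Assuming that worst-case bounded distance decoding of lattices requires exponential quantum time, we prove that this exponent is optimal up to a constant factor. Under the same assumption, no polynomial-time estimator attains the rate $1/n$ for all $\beta>0$.

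*AMS Subject Classifications:* 62G07, 62G20, 68Q17.

*Keywords.* Convolution of densities. Adaptive estimation. Computational lower bound. Lattice decoding.

## 1 Introduction

### 1.1 Problem statement and motivations

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R$, and fix an integer $m\ge2$. The target is the density $g=\star_mf$ of a sum of $m$ such variables, for instance the total of $m$ insurance claims. The quality of an estimator $\hat g$ is measured by the risk $\mathbb E\|\hat g-g\|_2^2$.

Convolution smooths, so $g$ can often be estimated at the parametric rate $1/n$. When $f$ is rough, however, a significant part of $g$ may lie at a few unknown frequencies far larger than $n$. The sample contains enough information to identify them. Our question is how accurately $g$ can be estimated when the time spent looking for them is limited.

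### 1.2 Previous work

Parametric rates were obtained under various conditions by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007).

Chesneau, Comte and Navarro (2013) considered arbitrarily small Sobolev smoothness $\beta$. They invert the $m$-th power of the empirical characteristic function on $[-\pi/h,\pi/h]$, select $h$ by Lepski's method, and compute the result by the fast Fourier transform. With the best $h$, their bound is $1/n$ for $\beta\ge1/(2m(m-1))$, and

$$n^{-2m^2\beta/(2m\beta+1)}\tag{1.1}$$

for smaller $\beta$. Adaptation costs a logarithmic factor at and below this threshold. Their proof uses a bound on $\sup_t(1+t^2)^\beta|f^*(t)|^2$, where $f^*$ is the Fourier transform of $f$ (their Remark 3.1). Such a bound is uniform over the densities of a Sobolev ball that have a fixed compact support, but not over the whole ball. We therefore distinguish these two classes.

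Computational lower bounds in statistics mostly concern growing dimension. See Berthet and Rigollet (2013) and, for density estimation under lattice assumptions, Bruna et al. (2021) and Gupte, Vafa and Vaikuntanathan (2022). Here the observations are real numbers and the smoothness class is fixed.

### 1.3 Contributions and relation to prior work

We first observe that thresholding the empirical characteristic function gives the rate $1/n$ for every $\beta>0$. Such thresholding was used for $f$ itself by Ammous, Dedecker and Duval (2023). This estimator is slow. Restricting it to frequencies below $n^A$ leaves a worst-case squared bias of order $n^{-2mA\beta}$ for densities on $[0,1]$. As in (1.1), the exponent is then linear in $\beta$ near zero.

Our main results concern estimators running in time $O(n^A)$.

* For densities on $[0,1]$, one estimator, which does not use $\beta$, attains the exponent $(2-o(1))mA\beta\log_2(1/\beta)$ as $\beta\to0$. Even in linear time, this exceeds the exponent in (1.1) by an unbounded factor. This result is unconditional.
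* Under the lattice hypothesis (LD) of Section 3.3, and for $\beta<1/16$, no estimator has an exponent above $CmA\beta\log_2(1/\beta)$ on that class, provided the Sobolev radius exceeds an absolute constant. Without the support condition, the exponent is at most $CA\beta\log_2(m/\beta)$.

The estimator uses the pairing method of Blum, Kalai and Wasserman (2003) and Wagner (2002), whose use on cyclic groups is associated with Bleichenbacher (see De Mulder et al. (2013)). It also uses the sample amplification of Lyubashevsky (2005) and a tree search in the manner of Kushilevitz and Mansour (1993). Feldman et al. (2009) gave a related algorithm for large Walsh coefficients.

The closest precedent for the lower bound is the theorem of Brakerski, Stephens-Davidowitz and Vaikuntanathan (2021). They show that Wagner's exponent for average-case $k$-SUM has the optimal order if lattice problems are exponentially hard.

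Our reduction passes through the detection of a hidden frequency in $\mathbb Z_u$, a problem of the kind considered by Ettinger and Høyer (2000). The reductions to cyclic groups of Brakerski et al. (2013) and Gama et al. (2016) turn a lattice of dimension $d$ into a group of size $u=2^{\Omega(d\log d)}$. This is too large here, because the Sobolev constraint forces a sample size $u^{\Omega(\beta)}$, which exceeds the cost of solving the lattice problem directly. We obtain $u=2^{O(d)}$ by running the quantum iteration of Regev (2009) along a random chain of sublattices with cyclic quotients. The chain is a form of lattice sparsification (Khot (2005)).

### 1.4 Paper organization

The estimators are defined in Section 2. Section 3 states the upper and lower bounds, and Section 4 proves them.

## 2 Estimation procedure

### 2.1 Notations

We write $\mathrm e(t)=\exp(2\pi it)$, $\mathbb Z_Q=\mathbb Z/Q\mathbb Z$ and

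$$f^*(t)=\int f(x)e^{-itx}dx,\qquad \|f\|_{(\beta)}^2=\int(1+t^2)^\beta|f^*(t)|^2dt .$$

For a law $\mu$ on $\mathbb Z_Q$, we put $\mu^*(k)=\sum_z\mu(z)\mathrm e(-kz/Q)$. Let $\mathcal S(\beta,L)$ be the set of densities with $\|f\|_{(\beta)}^2\le L$, and let $\mathcal S_0(\beta,L)$ consist of those that vanish outside $[0,1]$. Set $L_0=\|\mathbf 1_{[0,1]}\|_{(1/16)}^2<\infty$.

Estimators run on a classical random access machine with logarithmic cost and fair random bits. Each real input is read one binary digit at a time, starting with the leading digit. Throughout, $A\ge1$ is rational.

An estimator has *cost* $O(n^A)$ if one program computes $\hat g(x)$ from $n,X_1,\dots,X_n,x$ in $O(n^A)$ steps, with the same random bits for every $x$. The time bound is required only when the data and $x$ lie in $[0,n]$. For a class $\mathcal F$, define

$$r_A(\mathcal F)=\sup\Big\{r\in[0,1]:\ \sup_{f\in\mathcal F}\mathbb E\|\hat g-g\|_2^2=O(n^{-r})\text{ for some }\hat g\text{ of cost }O(n^A)\Big\}.$$

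The program in this definition may depend on $\mathcal F$.

### 2.2 Estimators

Put $\tilde f^*(t)=n^{-1}\sum_{v=1}^ne^{-itX_v}$ and $\eta_n(t)=8\sqrt{\log(2+|t|)/n}$. Our benchmark, which ignores cost, is

$$\tilde g(x)=\frac1{2\pi}\int_{|t|\le2^n}\tilde f^*(t)^m\,\mathbf 1_{\{|\tilde f^*(t)|\ge\eta_n(t)\}}\,e^{itx}dt.\tag{2.1}$$

Now let $f$ vanish outside $[0,1]$, and put $\theta_k=f^*(2\pi k/m)$. Then $g$ vanishes outside $[0,m]$, and on this interval

$$g(x)=\frac1m\sum_{k\in\mathbb Z}\theta_k^m\,\mathrm e(kx/m).$$

After discarding at most three quarters of the sample, we may assume that $n$ is a power of 4. The fast estimator is

$$\hat g(x)=\frac1m\operatorname{Re}\sum_{k\in\hat F}\hat\theta_k^{\,m}\,\mathrm e(kx/m),\qquad \hat\theta_k=\frac1{\sqrt n}\sum_{v\le\sqrt n}\mathrm e(-kX_v/m),\tag{2.2}$$

computed to within $1/n$ on $[0,m)$ and set to zero elsewhere. It remains to define the set $\hat F$.

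### 2.3 A selection method for the frequencies

For an integer $b\ge3$, let $B$ be the largest power of 2 not exceeding $n^{A-1/b}$, and put

$$Q=B^b,\qquad D=\lceil n^{1/(8b)}\rceil,\qquad w=\lceil Ab\rceil,\qquad H_j=B^j\mathbb Z_Q,\qquad Y_v=\lfloor QX_v/m\rfloor\in\mathbb Z_Q .$$

*Run $b$* consists of three steps.

1. **Resampling.** Generate a list $\mathcal L_0$ of $5^bBD^3$ elements of $\mathbb Z_Q$, independently given the data. With probability $1/2$, an element is uniform. Otherwise it is the sum of $w$ values drawn with replacement from $Y_1,\dots,Y_n$.

2. **Pairing.** For $j=1,\dots,b-1$, split $\mathcal L_{j-1}$ into its first fifth and the remainder. Within each coset of $H_j$, match the $i$-th element of the first part with the $i$-th element of the remainder. Abort if an element of the first part has no partner. The differences of the pairs, in the order of the first part, form a list $\mathcal L_j$ in $H_j$.

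3. **Recovering the digits.** Let $F_b$ consist of the single residue modulo 1. For $j=b-1,\dots,0$, examine the residues $k$ modulo $B^{b-j}$ that reduce to an element of $F_{j+1}$. Compute, to within $1/(8D)$, the modulus of the average of $\mathrm e(-kz/Q)$ over the first $D^3$ elements $z$ of $\mathcal L_j$. Put $k$ in $F_j$ if the result is at least $1/(2D)$. Abort if $|F_j|>16D^3$.

The run returns the representatives of $F_0$ in $(-Q/2,Q/2]$. It is also aborted after $n^A/(\log n)^3$ steps, and an aborted run returns the empty set. The set $\hat F$ is the union of the outputs for $3\le b\le\log n$.

By construction,

$$|\hat F|\le Cn^{1/8}\log n,\qquad |k|\le n^{A\log n}\quad(k\in\hat F).\tag{2.3}$$

Evaluating (2.2) therefore takes $n^{5/8}(\log n)^{O(1)}$ further steps, and $\hat g$ has cost $O(n^A)$. It uses neither $\beta$ nor $L$.

## 3 Results

### 3.1 Performances of $\tilde g$

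**Proposition 3.1.** *For all $m\ge2$ and $\beta,L>0$,*

$$\sup_{f\in\mathcal S(\beta,L)}\mathbb E\|\tilde g-g\|_2^2=O(1/n).$$

Thus no information-theoretic lower bound can match (1.1) when $\beta<1/(2m(m-1))$.

### 3.2 Performances of $\hat g$

**Theorem 3.1.** *Let $m\ge2$, $A\ge1$ and $\beta,L>0$. If an integer $b\ge3$ satisfies*

$$16\,mA^2b^32^b\beta\le1,\tag{3.1}$$

*then the estimator (2.2), of cost $O(n^A)$, satisfies*

$$\sup_{f\in\mathcal S_0(\beta,L)}\mathbb E\|\hat g-g\|_2^2=O\big(n^{-2mA(b-2)\beta}\big).$$

For fixed $m$ and $A$, the largest $b$ allowed by (3.1) is $(1-o(1))\log_2(1/\beta)$ as $\beta\to0$. This gives the exponent announced in the introduction.

The logarithm comes from the pairing rounds. Each round multiplies the accessible frequency range by about $n^A$, but squares the Fourier coefficients. About $\log_2(1/\beta)$ rounds are possible before the relevant coefficients become too small to detect.

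### 3.3 A lower bound for all fast estimators

For a lattice $\Lambda$, let $\lambda^{(2)}(\Lambda)$ be the least Euclidean norm of a nonzero vector. In the *decoding problem*, the input is a basis of a full-rank lattice $\Lambda\subset\mathbb Z^d$ and a point $x\in\mathbb Z^d$ within Euclidean distance $\lambda^{(2)}(\Lambda)/\log d$ of $\Lambda$. The task is to find the closest lattice point. Below, "poly" denotes a polynomial in the input length.

**Hypothesis (LD).** *There is $c_0>0$ such that no quantum algorithm running in time $2^{c_0d}\,\mathrm{poly}$ solves every instance of the decoding problem, for all large $d$, with probability at least $2/3$.*

This is a worst-case assumption. It follows from the same assumption with $\log d$ replaced by any fixed positive power of $d$, which is the regime used in lattice cryptography. To our knowledge, all available algorithms take exponential time. See Aggarwal et al. (2023) on exponential hardness assumptions, and Hhan (2026) for recent lattice algorithms.

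**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Assume (LD), and let $m\ge2$, $A\ge1$ and $0<\beta<1/16$. Then:*

| Case | Class $\mathcal F$ | Upper bound on $r_A(\mathcal F)$ |
|---|---|---|
| **(i)** | $\mathcal S_0(\beta,L)$, $L>L_0$ | $C_0c_0^{-1}\,mA\beta\log_2(1/\beta)$ |
| **(ii)** | $\mathcal S(\beta,L)$, $L>0$ | $C_0c_0^{-1}\,A\beta\log_2(m/\beta)$ |

The estimators in this theorem are classical. Only the reduction is quantum.

**Corollary 3.1.** *Assume (LD), and let $m\ge2$ and $L>L_0$. There is an absolute constant $\beta_0>0$ such that, if $\beta\le\beta_0$ and $mA^2\le\beta^{-1/2}$, then*

$$\frac12\le\frac{r_A(\mathcal S_0(\beta,L))}{mA\beta\log_2(1/\beta)}\le\frac{C_0}{c_0}.$$

*Moreover, no estimator of polynomial cost has maximal risk $O(1/n)$ over $\mathcal S_0(\beta,L)$ for every $\beta>0$.*

Indeed, the left inequality is Theorem 3.1 with $b=\lfloor\frac13\log_2(1/\beta)\rfloor$. The other assertions follow from case (i), whose bound tends to zero with $\beta$.

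## Conclusion and perspectives

The deterioration at low smoothness found by Chesneau, Comte and Navarro (2013) disappears when computation is free. Under (LD), a deterioration persists for every polynomial time budget. For densities on $[0,1]$, the best exponent then has order $mA\beta\log(1/\beta)$ as $\beta\to0$. The improvement in Theorem 3.1 requires very small $\beta$, and we make no claim about practical sample sizes.

Three questions are left open:

* the leading constant in Corollary 3.1;
* an estimator matching case (ii), with no support condition;
* the least $A$ allowing the rate $1/n$ on $\mathcal S_0(\beta,L)$, which under (LD) is at least of order $1/(m\beta\log(1/\beta))$.

## 4 Proofs

Unless called absolute, constants may depend on the fixed parameters, such as $m,A,\beta,L,b$, but not on $f$, $n$ or $u$. If $\xi$ is the centered average of $N$ independent variables in the unit disc, Hoeffding's inequality gives

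$$\mathbb P(|\xi|>z)\le4e^{-Nz^2/4},\qquad\text{hence}\qquad\mathbb E|\xi|^{2p}\le C_pN^{-p}.\tag{4.1}$$

### 4.1 Intermediary results

The first two lemmas serve the upper bound.

**Lemma 4.1.** *If $f\in\mathcal S_0(\beta,L)$, then $\sum_k(1+k^2)^\beta|\theta_k|^2\le C$.*

**Proof.** Fix a smooth compactly supported $\phi$ equal to 1 on $[0,1]$, and put $t_k=2\pi k/m$. Since $f=f\phi$, we have $f^*=(2\pi)^{-1}f^*\star\phi^*$. The Cauchy–Schwarz inequality and $1+t_k^2\le2(1+t^2)(1+(t_k-t)^2)$ give

$$(1+t_k^2)^\beta|\theta_k|^2\le C\int(1+t^2)^\beta|f^*(t)|^2\,(1+(t_k-t)^2)^\beta|\phi^*(t_k-t)|\,dt .$$

Since $\phi^*$ decreases rapidly, $\sum_k(1+(t_k-t)^2)^\beta|\phi^*(t_k-t)|$ is bounded in $t$. Summing over $k$ proves the lemma. □

**Lemma 4.2.** *Fix $b\ge3$ and condition on the data. Let $\mu_0$ be the law of an element of $\mathcal L_0$, and suppose that $\sum_{k\in\mathbb Z_Q}|\mu_0^*(k)|^2\le D$. With probability $1-O(1/n)$, uniformly over such data, run $b$ returns every $k\in(-Q/2,Q/2]$ with $|\mu_0^*(k)|\ge D^{-2^{-b}}$.*

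**Proof.** *The laws of the differences.* We define laws $\mu_j$ on $H_j$ recursively. For each of the $B$ cosets $c$ of $H_j$ in $H_{j-1}$, let $p_c=\mu_{j-1}(c)$. Let $\mu^c$ be the conditional law on $c$, and $\check\mu^c$ its reflection. Set

$$\mu_j=\sum_cp_c\,\mu^c\star\check\mu^c .$$

Write $U_E$ for the uniform law on a set $E$. We claim that

$$\mu_j\ge\tfrac12U_{H_j},\qquad|\mu_j^*(k)|\ge|\mu_0^*(k)|^{2^j},\qquad\sum_{k\bmod B^{b-j}}|\mu_j^*(k)|^2\le D.\tag{4.2}$$

All three statements hold for $j=0$. Assume them for $j-1$. Then $p_c\mu^c\ge U_c/(2B)$, and $U_c\star\check\mu^c=U_{H_j}$. Summing over $c$ gives the first statement. The second follows from Jensen's inequality:

$$\mu_j^*(k)=\sum_cp_c|(\mu^c)^*(k)|^2\ge|\mu_{j-1}^*(k)|^2 .$$

For the third, the sum equals $B^{b-j}\|\mu_j\|_{\ell_2}^2$ by Parseval's identity. The Young and Cauchy–Schwarz inequalities give

$$\|\mu_j\|_{\ell_2}\le\sum_cp_c\|\mu^c\|_{\ell_2}\le\sqrt B\,\|\mu_{j-1}\|_{\ell_2},$$

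so the sum does not increase with $j$.

*Pairing.* Suppose that $\mathcal L_{j-1}$ is an i.i.d. sample of size $5N$ from $\mu_{j-1}$, where $N\ge BD^3$. Extend its second part to an infinite i.i.d. sequence. The successive terms falling in a coset $c$ are i.i.d. with law $\mu^c$, independently across cosets and of the first part. Matching with this infinite sequence therefore produces an exact i.i.d. sample from $\mu_j$.

The actual procedure gives the same list unless some coset $c$ has more than $2Np_c$ elements in the first part, or fewer than $2Np_c$ in the second. Since $p_c\ge1/(2B)$, Chernoff's bounds show that this has probability at most $2Be^{-D^3/6}$. By induction, each $\mathcal L_j$ is within total variation distance $2bBe^{-D^3/6}$ of an i.i.d. sample from $\mu_j$.

*Recovering the digits.* Apply (4.1) with $N=D^3$ and $z=1/(8D)$, and take a union bound over at most $bQ$ pairs $(j,k)$. With probability $1-O(1/n)$, the pairing succeeds and every computed modulus is within $1/(4D)$ of $|\mu_j^*(k)|$.

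On this event, each retained residue has $|\mu_j^*(k)|\ge1/(4D)$, so (4.2) gives $|F_j|\le16D^3$. If $|\mu_0^*(k)|\ge D^{-2^{-b}}$, then $|\mu_j^*(k)|\ge1/D$ for every $j<b$. The residue of $k$ is thus retained at every level.

Finally, the run takes $BD^6(\log n)^{O(1)}\le n^{A-1/(4b)}(\log n)^{O(1)}$ steps. For large $n$, it does not reach its time limit. □

The lower bound passes through the following testing problem.

**Problem $\mathrm{Cos}(\ell)$.** Let $u$ be a power of 2. One may draw i.i.d. pairs $(a,\sigma)\in\mathbb Z_u\times\{-1,1\}$, where $a$ is uniform and

$$\mathbb E(\sigma\mid a)=\gamma\cos(2\pi as/u).$$

Both $s\in\mathbb Z_u$ and $\gamma$ are unknown. The task is to distinguish $\gamma=0$ from $u^{-2^{-\ell}}\le\gamma\le1$. The error probability must be at most $1/4$, uniformly in $s$ and $\gamma$, for all large $u$.

**Lemma 4.3.** *Let $0<\beta<1/16$. Let $\varepsilon=2^{-\ell_0}$, with $\ell_0\ge4$ an integer, satisfy $\beta<\varepsilon\le2\beta$. Let $q$ be the least power of 2 with $q\ge m$. Suppose that an estimator of cost $O(n^A)$ has maximal risk $O(n^{-r})$ over $\mathcal F$, where $r\in(0,1]$ is rational.*

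*(i) If $\mathcal F=\mathcal S_0(\beta,L)$ with $L>L_0$, then $\mathrm{Cos}(\ell_0)$ is solvable in time $O(u^{9mA\varepsilon/r})$.*

*(ii) If $\mathcal F=\mathcal S(\beta,L)$ with $L>0$, then $\mathrm{Cos}(\ell_0+\log_2q)$ is solvable in time $O(u^{7A\varepsilon/r})$.*

**Proof.** *The densities.* Represent $a$ in $\{0,\dots,u-1\}$, let $V$ be an independent uniform variable on $[0,1]$, and put

$$X=\frac1u\Big(a+\frac{1-\sigma}4+\frac V2\Big).$$

The binary digits of $X$ can be generated exactly, on demand. Its density is $f_\gamma=\mathbf 1_{[0,1]}+\gamma\psi_s$. Here $\psi_s$ equals $\cos(2\pi as/u)$ on the first half of the cell $[a/u,(a+1)/u)$, and the opposite value on the second half. Put $g_\gamma=\star_mf_\gamma$, so that $0\le g_\gamma\le2$.

The step function $\psi_s$ is bounded by 1 and has at most $2u+1$ jumps. Hence $\|\psi_s(\cdot+y)-\psi_s\|_2^2\le C\min(1,u|y|)$, and

$$\|\psi_s\|_{(\beta)}^2\le C+C\int\frac{\|\psi_s(\cdot+y)-\psi_s\|_2^2}{|y|^{1+2\beta}}dy\le Cu^{2\beta}.\tag{4.3}$$

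Represent $s$ in $(-u/2,u/2]$, and put $k=u+s$ and $t=k/u\in[1/2,3/2]$. Integrating cell by cell gives

$$|\psi_s^*(2\pi k)|=\Big|\frac1u\sum_a\cos(2\pi as/u)\,\mathrm e(-as/u)\Big|\cdot\frac{2\sin^2(\pi t/2)}{\pi t}\ge\frac12\cdot\frac2{3\pi}>\frac1{10}.$$

The Fourier transform of $\mathbf 1_{[0,1]}$ vanishes at $2\pi k$. Consequently,

$$\|g_\gamma-g_0\|_1\ge|f_\gamma^*(2\pi k)|^m\ge(\gamma/10)^m.\tag{4.4}$$

*The test.* Suppose that $\|g_\gamma-g_0\|_1\ge\delta$ under the alternative. Suppose also that $\bar g$ satisfies $\mathbb E\|\bar g-g_\gamma\|_2^2\le\Delta$ under both hypotheses. Draw $M=\lceil12q/\delta\rceil$ independent uniform points in $[0,q]$. At each point, evaluate $\bar g$, and evaluate the known spline $g_0$ to within $\delta/(8q)$. Reject $\gamma=0$ if the two values differ by more than $\delta/(4q)$ at some point.

By Markov's inequality, $|\bar g-g_\gamma|\le\delta/(8q)$ at all $M$ points, except with probability $C\Delta\delta^{-3}$. On this event, the test is correct under the null.

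Under the alternative, $|g_\gamma-g_0|$ is bounded by 2 and has mean at least $\delta/q$ on $[0,q]$. It therefore exceeds $\delta/(2q)$ at a random point with probability at least $\delta/(4q)$. One of the $M$ points has this property, except with probability $e^{-3}$. So the error probability is at most $e^{-3}+C\Delta\delta^{-3}$, which is below $1/4$ when $\Delta\le c\delta^3$ for a small constant $c$.

*Case (i).* Let $\kappa$ be the power of 2 in $[u^{-\varepsilon},2u^{-\varepsilon})$. Keep each $\sigma$ with probability $\kappa$, and otherwise replace it by a fair sign. This replaces $\gamma$ by $\kappa\gamma$. By (4.3),

$$\|f_{\kappa\gamma}\|_{(\beta)}\le\sqrt{L_0}+Cu^{\beta-\varepsilon}\le\sqrt L$$

for large $u$. Under the alternative, $\kappa\gamma\ge u^{-2\varepsilon}$, so (4.4) allows $\delta=10^{-m}u^{-2m\varepsilon}$. Take for $\bar g$ the given estimator, with $n$ a large multiple of $u^{6m\varepsilon/r}$. Up to logarithmic factors, the test takes $Mn^A=O(u^{8mA\varepsilon/r})$ steps.

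*Case (ii).* Now $\gamma\ge u^{-\varepsilon/q}$ under the alternative, so (4.4) allows $\delta=10^{-m}u^{-\varepsilon}$. Let $J$ be the least power of 2 with $J\ge u^{2\varepsilon}$. By (4.3), the squared Sobolev norm of the density of $JX$ is at most

$$J^{-1}\|f_\gamma\|_{(\beta)}^2\le Cu^{2\beta-2\varepsilon}\le L$$

for large $u$. Apply the given estimator to copies of $JX$, call the result $\check g$, and put $\bar g(x)=J\check g(Jx)$. Then $\Delta=CJn^{-r}$, so it suffices to take for $n$ a large multiple of $u^{5\varepsilon/r}$. All inputs lie in $[0,qJ]\subset[0,n]$. Up to logarithmic factors, the test takes $Mn^A=O(u^{6A\varepsilon/r})$ steps. □

The next proposition is the core of the lower bound. It uses the following standard facts.

* In polynomial time, one can find a lattice point whose Euclidean distance to a target is at most $2^{d/2}$ times the minimum (Babai (1986)).
* Hermite and Smith normal forms, with their transformation matrices, are computable in polynomial time (Kannan and Bachem (1979)).
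* The quantum Fourier transform on $\mathbb Z_R$ can be implemented to precision $\delta$ with a number of gates polynomial in $\log R$ and $\log(1/\delta)$ (Kitaev (1995)).
* A classical computation of length $W$ is simulated by a Boolean circuit of size $W^{O(1)}$, which can be evaluated reversibly.

**Proposition 4.1.** *There is an absolute constant $C_1$ with the following property. Let $\ell\ge4$ be an integer and $\alpha>0$. If a classical randomized algorithm solves $\mathrm{Cos}(\ell)$ in time $O(u^\alpha)$, then a quantum algorithm solves the decoding problem for all large $d$, with probability at least $2/3$, in time $2^{C_1\alpha\ell d}\,\mathrm{poly}$.*

**Proof.** Write $\lambda(\Lambda)$ for the least maximum norm of a nonzero vector of $\Lambda$. Let $v$ be the difference between the target and its closest lattice point. The case $v=0$ is checked directly.

**Step 1: passing to the maximum norm.** Enlarge the dimension to a power of 2, say $d'\le2d$. To do so, take the direct sum of $\Lambda$ with $M\mathbb Z^{d'-d}$, for an integer $M\ge\lambda^{(2)}(\Lambda)$, and pad the target with zeros. As in Ailon and Chazelle (2009), apply the map $\mathsf O$ that flips the coordinate signs at random and then multiplies by a $\pm1$ Hadamard matrix.

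For every $y$, we have $\|\mathsf Oy\|_\infty\ge\|\mathsf Oy\|_2/\sqrt{d'}=\|y\|_2$. With probability at least $0.99$, Hoeffding's inequality gives $\|\mathsf Ov\|_\infty\le\|v\|_2\sqrt{2\log(200d')}$. The factor $\sqrt{2\log(200d')}$ is $o(\log d)$.

We rename the transformed objects $d,\Lambda,x,v$. For large $d$, there is then a power of 2, $\rho\ge1$, such that

$$\|v\|_\infty\le\rho,\qquad\lambda(\Lambda)\ge2^{\ell+3}\rho.\tag{4.5}$$

We may treat $\rho$ as known. Indeed, we can try the polynomially many candidates and keep the closest lattice point found.

**Step 2: a chain with cyclic quotients.** Put $k=\ell d$, $u=2^k$ and $N=kd$. Choose a homomorphism $\varphi:\Lambda\to\mathbb Z_{2^N}$ by assigning independent uniform values to the basis vectors. Define

$$\Lambda_i=\{y\in\Lambda:\varphi(y)\equiv0\bmod2^i\},\qquad0\le i\le N .$$

Bases of these lattices are computable in polynomial time. With probability $1-2^{-d}$, some basis vector $z_0$ has an odd image. Then, for $i\le i'$, the quotient $\Lambda_i/\Lambda_{i'}$ is cyclic of order $2^{i'-i}$, generated by $z_i=2^iz_0$.

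We claim that, with probability at least $1-N(3/8)^d$,

$$\lambda(\Lambda_i)\ge t_i:=2^{i/d}\lambda(\Lambda)/8\qquad(0\le i\le N).\tag{4.6}$$

If $t_i\le\lambda(\Lambda)$, no nonzero vector of $\Lambda$ has norm below $t_i$. Otherwise, packing cubes of side $\lambda(\Lambda)$ shows that at most $(3t_i/\lambda(\Lambda))^d=(3/8)^d2^i$ vectors do. If $y\notin2\Lambda$, then $\varphi(y)$ is uniform, so $\mathbb P(y\in\Lambda_i)=2^{-i}$. A union bound shows that, with the stated probability, every $y\in\Lambda_i\setminus2\Lambda$ has norm at least $t_i$, for all $i$.

Any nonzero $y\in\Lambda_i$ can be written $2^py'$ with $y'\in\Lambda_{(i-p)_+}\setminus2\Lambda$. Hence $\|y\|_\infty\ge2^pt_{(i-p)_+}\ge t_i$, which proves (4.6).

Put $\Gamma_j=\Lambda_{jk}$ for $0\le j\le d$, and $\rho_j=2^{j(\ell-1)}\rho$ for $j\ge0$. By (4.5) and (4.6),

$$\lambda(\Gamma_j)\ge2^{(j+1)\ell}\rho=2^{j+1}\rho_{j+1}.\tag{4.7}$$

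Let $R=2^N\det\Lambda$. Every $\Lambda_i$ contains $R\mathbb Z^d$, so targets may be reduced modulo $R$.

A *decoder at level $j$* is a deterministic Boolean circuit that returns $v$ on every input $x\in\mathbb Z_R^d$ with $x-v\in\Gamma_j$ and $\|v\|_\infty\le\rho_j$. Babai's algorithm gives a decoder at level $d$, because $(2^{d/2}\sqrt d+1)\rho_d<\lambda(\Gamma_d)$. A decoder at level 0 solves our instance. We now construct a decoder at level $j$ from one at level $j+1$.

**Step 3: sampling characters.** Put $\Gamma=\Gamma_{j+1}$, $T=\rho_{j+1}$ and $\mathcal C=\{0,\dots,T-1\}^d$. By (4.7),

$$\lambda(\Gamma_j)\ge2T.\tag{4.8}$$

Using the Smith normal form and Fourier transforms on the cyclic factors, prepare the uniform superposition of $|y\rangle|c\rangle$ over $y\in\Gamma/R\mathbb Z^d$ and $c\in\mathcal C$. Add the second register to the first. The decoder at level $j+1$ computes $c$ from $y+c$, so its reversible version erases the second register.

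What remains is the unit vector $\Psi$ proportional to the indicator of $\Gamma+\mathcal C$ in $\mathbb Z_R^d$. Apply the Fourier transform and measure. The outcome $\zeta$ defines a character $\chi(x)=\mathrm e(\langle\zeta,x\rangle/R)$. By Parseval's identity, for every $x\in\mathbb Z^d$,

$$\mathbb E\chi(x)=\sum_{z\in\mathbb Z_R^d}\Psi(z+x)\Psi(z)=\sum_{y\in\Gamma}\Phi(x-y),\tag{4.9}$$

where

$$\Phi(v)=\frac{|\mathcal C\cap(\mathcal C+v)|}{T^d}=\prod_{p=1}^d\Big(1-\frac{|v_p|}T\Big)_+ .$$

Note that $\Phi(v)=0$ when $\|v\|_\infty\ge T$. By (4.8) and (4.9), $\mathbb E\chi(y)=1$ for $y\in\Gamma$, and $\mathbb E\chi(y)=0$ for $y\in\Gamma_j\setminus\Gamma$. In particular, $\chi$ is almost surely trivial on $\Gamma$.

**Step 4: testing membership.** Let $x-v\in\Gamma_j$ with $\|v\|_\infty\le\rho_j$, and let $jk<i\le(j+1)k$. We show how to decide, given $x$, whether $x-v\in\Lambda_i$.

The order $u'$ of $\Lambda_i/\Gamma$ divides $u$, and $\chi(z_i)=\mathrm e(a'/u')$ for a computable $a'\in\mathbb Z_{u'}$. Since $\mathbb E\chi(pz_i)=0$ for $0<p<u'$, the variable $a'$ is uniform. Fourier inversion on $\mathbb Z_{u'}$ and (4.9) yield

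$$\mathbb E(\chi(x)\mid a')=\sum_{p=0}^{u'-1}\mathrm e(a'p/u')\,\mathbb E\chi(x-pz_i)=\sum_{p=0}^{u'-1}\mathrm e(a'p/u')\sum_{y\in pz_i+\Gamma}\Phi(x-y).$$

By (4.8), every point of $\Gamma_j$ other than $x-v$ is at distance at least $2T-\rho_j\ge T$ from $x$. Therefore

$$\mathbb E(\chi(x)\mid a')=\begin{cases}0,&x-v\notin\Lambda_i,\\ \Phi(v)\,\mathrm e(a'p/u'),&x-v\in pz_i+\Gamma.\end{cases}$$

Moreover, $\rho_j/T=2^{1-\ell}$, and $1-t\ge4^{-t}$ on $[0,1/2]$. Since $\ell\ge4$,

$$\Phi(v)\ge(1-2^{1-\ell})^d\ge2^{-4d2^{-\ell}}\ge u^{-2^{-\ell}}.$$

Given $\chi$, draw a uniform lift $a\in\mathbb Z_u$ of $a'$ and, independently, a sign $\sigma$ with mean $\operatorname{Re}\chi(x)$. The pair $(a,\sigma)$ has exactly the law required in $\mathrm{Cos}(\ell)$. The null holds if $x-v\notin\Lambda_i$. Otherwise the alternative holds, with $\gamma=\Phi(v)$ and $s=pu/u'$.

The assumed algorithm thus decides membership from at most $W=O(u^\alpha)$ independent characters. Rounding the probabilities of the signs to $O(\log W)$ bits keeps its error below $1/3$.

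**Step 5: fixing the randomness.** Take the majority of $M'$ independent repetitions, where $M'=\mathrm{poly}$ satisfies $kR^de^{-M'/18}\le2^{-d}$. The law of $\chi$ depends on neither $x$ nor $i$. We may therefore draw all characters and random bits once, and store them. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-d}$ the resulting deterministic test is correct for all admissible $x\in\mathbb Z_R^d$ and all $i$ simultaneously.

The decoder at level $j$ works as follows. For $i=jk+1,\dots,(j+1)k$ in turn, it tests whether $x-v\in\Lambda_i$. If not, it replaces $x$ by $x-z_{i-1}$. This leaves $v$ unchanged, and $x-v\in\Lambda_i$ afterwards, because $\Lambda_{i-1}\setminus\Lambda_i=z_{i-1}+\Lambda_i$. At the end, $x-v\in\Gamma_{j+1}$, and one call to the decoder at level $j+1$ returns $v$.

**Step 6: cost and success probability.** The stored characters are classical data, and each decoder calls the next one only once. Circuit sizes therefore add over the $d$ levels, and every decoder has size $W^{O(1)}\mathrm{poly}$, with an absolute exponent of $W$. Each level requires $W\,\mathrm{poly}$ executions of Step 3. The total time is $W^{O(1)}\mathrm{poly}$.

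Implementing the Fourier transforms accurately enough to change the output law by at most $0.01$ costs only a further polynomial factor. Since $W=O(2^{\alpha\ell d})$ and Step 1 at most doubled the dimension, the time bound follows. The success probability is at least $0.98-(d+1)2^{-d}-N(3/8)^d$, which exceeds $2/3$ for large $d$. □

### 4.2 Proof of the main results

#### 4.2.1 Proof of Proposition 3.1

Fix $t$. Write $\theta=f^*(t)$, $\tilde\theta=\tilde f^*(t)$, $\xi=\tilde\theta-\theta$, $\eta=\eta_n(t)$ and

$$Z=\big|\tilde\theta^m\mathbf 1_{\{|\tilde\theta|\ge\eta\}}-\theta^m\big| .$$

Both $\theta$ and $\tilde\theta$ lie in the unit disc, and $m\ge2$.

Suppose first that $|\xi|\le\eta/2$. If $|\tilde\theta|\ge\eta$, then $|\tilde\theta|\le2|\theta|$, so $Z\le m|\theta|\eta$. If $|\tilde\theta|<\eta$, then $Z\le|\theta|^2\le\frac32|\theta|\eta$.

Suppose next that $|\xi|>\eta/2$. In the same two cases, $Z\le m|\xi|$ and $Z\le|\theta|\le3|\xi|$ respectively.

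By (4.1), $\mathbb P(|\xi|>\eta/2)\le4(2+|t|)^{-4}$ and $\mathbb E|\xi|^4\le Cn^{-2}$. The Cauchy–Schwarz inequality gives

$$\mathbb EZ^2\le\frac Cn\Big(|f^*(t)|^2\log(2+|t|)+(2+|t|)^{-2}\Big).$$

The integral of the right side is $O(1/n)$ uniformly over $\mathcal S(\beta,L)$. Also, $\int_{|t|>2^n}|f^*(t)|^{2m}dt\le L2^{-2\beta n}$. Parseval's identity completes the proof. □

#### 4.2.2 Proof of Theorem 3.1

Let $b$ satisfy (3.1), and take $n$ large enough that $b\le\log n$. By Parseval's identity on $[0,m]$,

$$\|\hat g-g\|_2^2\le C\Big(\sum_{k\in\hat F}|\hat\theta_k-\theta_k|^2+\sum_{k\notin\hat F}|\theta_k|^{2m}+n^{-2}\Big).\tag{4.10}$$

**The selected frequencies.** By (4.1) and a union bound,

$$\mathbb E\max_{|k|\le n^{A\log n}}|\hat\theta_k-\theta_k|^2\le C(\log n)^2n^{-1/2}.$$

Together with (2.3), this shows that the first sum in (4.10) has expectation $O(n^{-1/4})$.

**The omitted frequencies.** Consider run $b$. Let $\nu$ be the law of $Y_1$, and $\nu_n$ the empirical law of the $Y_v$. For every $k$,

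$$\tfrac12|\nu_n^*(k)|^w\le|\mu_0^*(k)|\le|\nu_n^*(k)|^w .$$

The Cauchy–Schwarz inequality on cells of length $m/Q$ gives

$$\sum_{k\in\mathbb Z_Q}|\nu^*(k)|^2=Q\sum_z\nu(z)^2\le m\|f\|_2^2\le C .$$

Since $Q\le n^w$, (4.1) implies

$$\mathbb E\sum_{k\in\mathbb Z_Q}|\mu_0^*(k)|^2\le4^w\sum_{k\in\mathbb Z_Q}\big(|\nu^*(k)|^2+C_wn^{-w}\big)\le C .$$

The term $Qn^{-w}$ here is the variance term $1/(hn^m)$ of Chesneau, Comte and Navarro (2013), for the convolution order $w$. By Markov's inequality, the hypothesis of Lemma 4.2 fails with probability at most $C/D$.

Put $K=B^{b-1}$ and $\tau=D^{-1/(w2^b)}$. For $|k|\le K$, we have $|\nu^*(k)-\theta_k|\le2\pi|k|/Q\le2\pi/B$, and $B\ge n^{2/3}/2$. By (4.1), with probability $1-O(1/n)$,

$$\max_{|k|\le K}|\nu_n^*(k)-\theta_k|\le n^{-1/4}\le\tau .$$

On this event, every $k$ with $|k|\le K$ and $|\theta_k|\ge3\tau$ satisfies

$$|\mu_0^*(k)|\ge\tfrac12(2\tau)^w\ge D^{-2^{-b}}.$$

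By Lemma 4.2, all these frequencies belong to $\hat F$, except with probability $O(1/D)$. Lemma 4.1 now gives

$$\mathbb E\sum_{k\notin\hat F}|\theta_k|^{2m}\le\Big(9\tau^2+\frac CD\Big)\sum_k|\theta_k|^2+\Big(\sum_{|k|>K}|\theta_k|^2\Big)^m\le C\big(\tau^2+K^{-2m\beta}\big),$$

where we used $1/D\le\tau^2$.

**Rates of convergence.** Since $w\le2Ab$, condition (3.1) yields

$$\max(\tau^2,n^{-1/4})\le n^{-1/(8Ab^22^b)}\le n^{-2mAb\beta}.$$

Moreover, $K\ge cn^{(A-1/b)(b-1)}\ge cn^{A(b-2)}$. Substituting these bounds in (4.10) proves the theorem. □

#### 4.2.3 Proof of Theorem 3.2

There is nothing to prove if $r_A(\mathcal F)=0$. Otherwise, take a rational $r$ with $0<r<r_A(\mathcal F)$. Lemma 4.3 solves $\mathrm{Cos}(\ell)$ in time $O(u^\alpha)$, where

$$\text{(i)}\quad\alpha\le\frac{18mA\beta}r,\quad\ell\le\log_2\frac1\beta;\qquad\qquad\text{(ii)}\quad\alpha\le\frac{14A\beta}r,\quad\ell\le\log_2\frac{2m}\beta\le2\log_2\frac m\beta .$$

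Proposition 4.1 and (LD) force $c_0\le C_1\alpha\ell$. Solving for $r$ and letting $r$ increase to $r_A(\mathcal F)$ proves both cases, with $C_0=28C_1$. □
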